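# The Price of General Parameterization: Tight Duality Gaps for s-Rectangular Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent approach to robust Markov decision processes (RMDPs) with parameterized policies exchanges the maximum over policies with the minimum over kernels, and returns a best response to the worst kernel. We determine what this exchange can cost for every compact class of positive policies on $n$ states. Normalize returns to $[0,1]$, and write the largest duality gap over convex $s$-rectangular instances as $\tanh(\Lambda/4)$.

Up to an additive constant and factors depending only on the smallest action probability, $\Lambda$ measures how far the class is from being closed under averaging and statewise splicing. It also determines, within a factor $O(\log n)$ and the same additive constant, the distance to the nearest tabular class, summed over all states. The logarithm disappears for two actions and is necessary for three. Log-linear classes with $d$ parameters that vary by a constant at every state have gap $1-e^{-\Omega(n-d)}$, which is tight.

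At horizon $H$, every smooth Fisher non-degenerate class with $d\ll n$ has gap $1-O(\log H/H)$, even with one uncertain state-action pair. Each such class also has an instance whose robust optimum is near one, while every approximate best response to every kernel has robust value near zero.

## 1 Introduction

An RMDP asks for a policy that performs well under every transition kernel in an uncertainty set. If this set is convex and $s$-rectangular and all stationary policies are allowed, the two players may move in either order (Wiesemann et al., 2013). Large problems, however, use policies with far fewer parameters than states.

Satheesh et al. (2026) bring the exchange of order to this setting. They minimize the optimal entropy-regularized return over kernels, using an ordinary policy optimizer as an oracle. Their guarantees assume that the optimal policy in the class is unique, a condition they state holds for softmax networks and energy-based models. They attribute the irreducible error of the exchange to non-rectangular uncertainty. This leaves open whether the policy class causes an error of its own.

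> *RQ1: Which policy classes allow the order of optimization to be exchanged, and how much do the others lose?*

A duality gap concerns values, whereas the object deployed is a policy. That policy could conceivably be robust even when the exchange is inexact.

> *RQ2: Can a robust policy be recovered from best responses to well-chosen kernels?*

### 1.1 Challenges and Contributions

A counterexample for one architecture would leave open that another works. We therefore fix an arbitrary class first and build the RMDP afterwards. The class need not tie any two states together, and each state can be wired into the dynamics only once. Our instances let nature test how close the policy is to a target outside the class. For the converse, a fixed-point argument shows that two such tests detect every source of a large gap.

- **A characterization.** Two closure defects determine the worst-case gap on the log-odds scale, with constants independent of $n$ (Theorem 4.2).
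- **Approximate duality forces nearly tabular classes.** A gap bounded away from one forces total distance $O(\log n)$ from a tabular class. This order is optimal (Theorem 4.4).
- **Failure of best responses.** Every low-dimensional smooth non-degenerate class has short-horizon instances on which all best responses are nearly worthless (Theorem 5.1).

| Reference | Policy class | Worst-case duality gap |
|---|---|---|
| Wiesemann et al. (2013) | All stationary policies | $0$ |
| Bowling & Veloso (2004) | One convex example | No equilibrium in one stochastic game |
| Satheesh et al. (2026) | General | $0$, assuming unique best responses |
| **Theorem 4.2** | **Every class** | **Matching bounds in log-odds** |
| **Corollary 4.5** | **Log-linear** | $1-e^{-\Omega(n-d)}$, **tight** |
| **Theorem 5.1** | **Smooth, non-degenerate,** $d\ll n$ | $1-\tilde\Theta(1/H)$ **at horizon** $H$ |

*Table 1: Duality under convex rectangular uncertainty, with returns in $[0,1]$.*

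## 2 Related Work

**Duality in Robust MDPs.** Mai & Jaillet (2021) and Chen & Huang (2024) use duality for entropy-regularized RMDPs with unrestricted policies. Wang et al. (2023) restrict the controller separately at each state and identify the role of convexity. Grand-Clément et al. (2024) characterize the *uncertainty sets* compatible with dynamic programming through a simultaneous solvability property. Our Lemma B.1 is an approximate analogue on the policy side. Kitamura et al. (2026) study a different obstruction, the failure of subgradient dominance for tabular policies.

**Restricted Policies.** The closest earlier work is Bowling & Veloso (2004), who show by example that a convex restriction on policies can destroy equilibria in stochastic games. For constrained MDPs, Paternain et al. (2019) bound the duality gap from above when the class approximates every policy. We know of no earlier lower bound that applies to each class, or that matches an upper bound.

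**Sources of Techniques.** Amplifying likelihood ratios along a birth–death chain is due to Hellman & Cover (1970). Lemma 3.2 is a variant of entrywise perturbation bounds for Markov chains (O'Cinneide, 1993). Lemma 4.3 is in the spirit of Kalton & Roberts (1983). Its proof uses the mixing of random crossover (Rabani et al., 1998) and the variational argument of Ekeland (1974). The matching example resembles entropy-based counterexamples for approximate convexity (Casini & Papini, 1993). Corollary 4.5 uses the rounding idea of Beck & Fiala (1981).

## 3 Formulation

### 3.1 Robust MDPs over a Policy Class

Let $\mathcal S$ have $n\ge2$ states, and let $\mathcal A$ be finite with $|\mathcal A|\ge2$. A policy $\pi=(\pi_s)_{s\in\mathcal S}$ is *positive* if all its action probabilities are positive. A *policy class* $\Pi$ is a nonempty compact set of positive policies, and $p_0$ denotes its smallest action probability. Any continuous softmax parameterization over a compact set qualifies.

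An *instance* consists of:

- finitely many additional *passive* states, each with one action;
- a discount factor $\gamma\in(0,1)$ and a full-support initial distribution $\rho$;
- rewards $r(s,a)\in[0,1]$;
- a compact convex $s$-rectangular uncertainty set $\mathcal P=\prod_s\mathcal P_s$.

Our lower bounds use at most three passive states. An ordinary state can play this role if its reward and transitions ignore the action. Define

$$
J_P^\pi=(1-\gamma)\,\mathbb E_{\pi,P}\sum_{t\ge0}\gamma^t r(s_t,a_t),\qquad
\underline v=\max_{\pi\in\Pi}\min_{P\in\mathcal P}J_P^\pi,\qquad
\overline v=\min_{P\in\mathcal P}\max_{\pi\in\Pi}J_P^\pi .
$$

We exclude the trivial rewards $r\equiv0$ and $r\equiv1$, so positive policies have returns in $(0,1)$.

The lower bounds carry over to the variants considered by Satheesh et al. (2026). Entropy regularization at temperature $\tau$ adds between $0$ and $\tau\log|\mathcal A|$ to each return. Mixing all kernels slightly with the uniform kernel makes them strictly positive, with an arbitrarily small change in returns. Finally, $J_P^\pi$ is the *average* reward of the ergodic kernel $\gamma P+(1-\gamma)\rho$.

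### 3.2 The Duality Gap of a Class

**Definition 3.1.** Let $\Gamma(\Pi)$ be the supremum of $\overline v-\underline v$ over all instances. Define $\Lambda(\Pi)$ by $\Gamma=\tanh(\Lambda/4)$.

Thus $1-\Gamma=2/(1+e^{\Lambda/2})$. The scale comes from an elementary fact about $\operatorname{logit}a=\log\frac a{1-a}$. For $x\ge0$,

$$
\operatorname{logit}a-\operatorname{logit}b\le x\quad\Longrightarrow\quad a-b\le\tanh(x/4), \tag{1}
$$

with equality when the two logits are $x/2$ and $-x/2$.

### 3.3 Distances between Policies

We use Hilbert's projective metric, summed over a set of states $U$:

$$
h(p,q)=\max_{a,b}\log\frac{p(a)q(b)}{p(b)q(a)},\qquad
\operatorname{dist}_U(\pi,\sigma)=\sum_{s\in U}h(\pi_s,\sigma_s).
$$

Write $\operatorname{dist}=\operatorname{dist}_{\mathcal S}$. For two actions, this is the $\ell_1$ distance between logit vectors. The sum is not divided by $n$.

**Lemma 3.2 (Sensitivity of the Odds).** For every instance, every kernel $P$, and positive policies $\pi,\sigma$,
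$$|\operatorname{logit}J_P^\pi-\operatorname{logit}J_P^\sigma|\le\operatorname{dist}(\pi,\sigma).$$

The proof is in Appendix A.

**Definition 3.3.** A *crossover* of two policies agrees with the first on some set of states and with the second elsewhere.

- The *crossover defect* $\chi(\Pi)$ is the largest distance to $\Pi$ from a crossover of two members of $\Pi$.
- The *convexity defect* $\omega(\Pi)$ is the largest distance to $\Pi$ from a point of $\operatorname{conv}\Pi$.
- A class is *tabular* if it is a product $\prod_sB_s$ of convex sets. We write $\operatorname{Tab}(\Pi)$ for the infimum of the Hausdorff distances from $\Pi$ to tabular classes.

## 4 Geometry of the Duality Gap

### 4.1 Closure Defects

A small duality gap forces certain policies to lie near the class.

**Lemma 4.1 (Two Tests).** Let $\sigma$ be a positive policy.

(a) If $\sigma$ is a crossover of two members of $\Pi$, then $\operatorname{dist}(\sigma,\Pi)\le2\Lambda+2\log2$.

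(b) Suppose that for all vectors $(w_s)_{s\in\mathcal S}$ there is a positive $\pi'$ with $\operatorname{dist}(\pi',\Pi)\le E$ and $\langle w_s,\pi'_s-\sigma_s\rangle\ge0$ for every $s$. Then $\operatorname{dist}(\sigma,\Pi)\le\Lambda+E$.

**Theorem 4.2 (Characterization of the Gap).** Every policy class satisfies

$$
\Lambda\ge\frac\chi2-\log2,\qquad |\Lambda-\omega|\le\frac{\chi}{4p_0^2}.
$$

Consequently,

$$
\frac{p_0^2}{2}(\chi+\omega)-\log2\;\le\;\Lambda\;\le\;\frac{\chi+\omega}{4p_0^2}.
$$

For a product of possibly non-convex sets, $\chi=0$, and we obtain the exact formula $\Gamma=\tanh(\omega/4)$.

**Proof Sketch.** When $\chi$ is small, a maximizer of a sum of statewise linear functions nearly maximizes all of them at once. This supplies the hypothesis of Lemma 4.1(b). It also gives an approximately greedy policy, which Kakutani's theorem turns into an approximate saddle point. Appendix B proves both results.

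### 4.2 Distance to Tabular Classes

Exact closure under crossover makes a class a product. The next lemma shows that this fact is stable.

**Lemma 4.3 (Stability of Products).** Let $\ell_n=\lceil2\log_2n\rceil$. For every $E>\chi\ell_n$, some product class $\prod_sC_s$ is within Hausdorff distance $4E$ of $\Pi$.

**Theorem 4.4 (Gap versus Distance to Tabular).** Every policy class satisfies

$$
\frac{\operatorname{Tab}(\Pi)}{c_n}-\log2\;\le\;\Lambda(\Pi)\;\le\;2\operatorname{Tab}(\Pi),
$$

with $c_n=9\ell_n$ in general and $c_n=4$ for two actions.

The logarithm is necessary for three actions. For every integer $k\ge4$ and $0<t\le8k/\log k$, there is a convex three-action class on $n=k^3$ states with

$$
\Lambda\le11t,\qquad \operatorname{Tab}\ge\frac t{12}\log\frac k2 .
$$

The constants here depend on neither $p_0$ nor $|\mathcal A|$. For example, if a class never has a gap above $0.99$, its distance from a tabular class is $O(\log n/n)$ per state on average.

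**Proof Sketch.** After $O(\log n)$ rounds of random crossover, any distribution over policies is close to the product of its marginals. Each round changes the expected distance to $\Pi$ by at most $\chi$. Hence this distance is nearly a sum of statewise functions, from which we extract a product class. The example builds its class from code lengths, using that two codes can be merged at the cost of one bit. See Appendix C.

### 4.3 Log-Linear Policies

**Corollary 4.5.** Let $\pi_\theta(a\mid s)\propto\exp(\psi_0(s,a)+\psi(s,a)^\top\theta)$, with $\theta$ in a compact subset of $\mathbb R^d$. Suppose two members of the class are at Hilbert distance at least $\kappa$ at each of $n'\ge d$ states. Then

$$
\Lambda\ge\frac{\kappa(n'-d)}4-\log2,\qquad\text{so}\qquad \Gamma\ge1-3e^{-\kappa(n'-d)/8}.
$$

For $n'=n$ and each $1\le d\le n$, some such class has $\Lambda\le\kappa(n-d)$.

Thus a class with $n'=n$ keeps its gap bounded away from one only if $d\ge n-O(1/\kappa)$.

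## 5 Lower Bounds for Best-Response Algorithms

The instances behind Section 4 may have very long horizons and many uncertain states. Neither is needed when the class is low-dimensional.

### 5.1 One Uncertain State-Action Pair

Let

$$
\eta=\max_{\pi,\pi'\in\Pi}\frac1n\sum_s\operatorname{TV}(\pi_s,\pi'_s),
$$

and assume $\eta>0$. Given an integer $m\ge2$ and $H=1/(1-\gamma)$, set

$$
\zeta=\frac{\eta}{10m},\qquad L=\lceil\zeta^{-2}\log(2H)\rceil,\qquad \epsilon=\frac{m(L+1)+2}{H}.
$$

Let $N$ be the size of a smallest $\zeta/4$-net of $\Pi$ in the metric $\max_s\operatorname{TV}$. Call $\pi\in\Pi$ an *$\epsilon$-best response* if $J_P^\pi\ge\max_{\pi'\in\Pi}J_P^{\pi'}-\epsilon$ for some $P\in\mathcal P$. A *mixture* draws one policy at time zero and follows it.

**Theorem 5.1 (Failure of Best Responses).** Suppose $\Pi$ is connected, $\epsilon\le1/4$, and
$$n\ge3mL^2\zeta^{-2}\log(2mL^2N).$$
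There are two instances with discount $\gamma$ and the following properties. In both, $\mathcal P$ is the convex hull of $m$ kernels that differ at a single state-action pair.

(a) In the first, $\overline v\ge1-\epsilon$ and $\underline v\le\epsilon$.

(b) In the second, $\underline v\ge1-4\epsilon$. However, every $\epsilon$-best response has worst-case return at most $\epsilon$, and every mixture of $\epsilon$-best responses has worst-case return at most $1/m+\epsilon$.

**Proof Sketch.** By uniform convergence, each policy in the class behaves almost identically on many random groups of states. We arrange these groups into counters that estimate one statistic of the policy. Nature chooses which value of the statistic is rewarded. The proofs for this section are in Appendix D.

The usual regularity conditions for general parameterization imply the hypotheses.

**Lemma 5.2 (Smooth Classes).** Let $\Theta\subset\mathbb R^d$ be compact and convex, with diameter $D_\Theta>0$. Suppose that $\nabla_\theta\log\pi_\theta(a\mid s)$ has norm at most $G_1$ and is $G_2$-Lipschitz. Suppose also that the Fisher matrix under the uniform state distribution is at least $\mu_FI$, where $\mu_F>0$. Then the class is connected, and

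$$
\eta\ge\frac{\mu_F}{4G_1}\min\Big\{D_\Theta,\frac{\mu_F}{G_1(G_1^2+G_2)}\Big\},\qquad
\log N\le d\log\Big(1+\frac{4G_1D_\Theta}{\zeta}\Big).
$$

Fix these constants and $m$. For large $H$, Theorem 5.1 then applies once $n\ge d\operatorname{polylog}(H)$, with $\epsilon=O(\log H/H)$.

### 5.2 Tightness

**Proposition 5.3.** Every instance has $\overline v-\underline v\le1-1/H$. If only one state is uncertain and $\dim\mathcal P\le m-1$, then for each $v<\overline v$ some uniform mixture of $m$ exact best responses has worst-case return at least $v/m$.

So Theorem 5.1(a) is optimal in $H$ up to the logarithm, and the factor $1/m$ in part (b) is optimal.

### 5.3 Consequences for Reversing the Order

Both algorithms of Satheesh et al. (2026) output a policy returned by their oracle. Once the oracle's error in normalized return plus $\tau\log|\mathcal A|$ is at most $\epsilon$, this policy is an $\epsilon$-best response. On the instance of Theorem 5.1(b), its robust suboptimality is therefore at least $1-5\epsilon$, whatever the number of iterations or samples. That instance is $(s,a)$-rectangular and exactly linear, so neither non-rectangularity nor model error is responsible.

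The hypothesis that fails is uniqueness.

**Proposition 5.4.** In the instance of Theorem 5.1(a), suppose $\tau\log|\mathcal A|<1/2$. Then every kernel minimizing the optimal regularized return has at least two distinct regularized best responses in $\Pi$.

Guarantees that assume uniqueness for a particular instance are unaffected. But no architecture covered by Theorem 5.1 can ensure that assumption.

## 6 Conclusion

Rectangular uncertainty does not suffice for exchanging the order of optimization. The policy class must itself be nearly a product of convex sets, and we have quantified how nearly. A guarantee for low-dimensional classes must therefore restrict the instances, or use an algorithm that can return something other than a mixture of best responses.

## Impact Statement

This work is theoretical. It identifies conditions under which a value computed by exchanging the order of optimization should not be read as a robustness certificate.

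## A Properties of Returns

Let $d_P^\pi$ be the normalized discounted state occupancy. Let $V$ and $Q$ be the usual unnormalized value functions. We use the standard performance difference identities

$$
J_P^\pi-J_P^\sigma=\sum_sd_P^\pi(s)\langle Q_P^\sigma(s,\cdot),\pi_s-\sigma_s\rangle, \tag{2}
$$

$$
J_{P'}^\sigma-J_P^\sigma=\gamma\sum_sd_{P'}^\sigma(s)\sum_a\sigma_s(a)\langle P'(\cdot\mid s,a)-P(\cdot\mid s,a),V_P^\sigma\rangle. \tag{3}
$$

**Proof of Lemma 3.2.** The occupancy $d_P^\pi$ is stationary for the irreducible chain with transition probabilities
$$\sum_a\pi_s(a)\big[\gamma P(s'\mid s,a)+(1-\gamma)\rho(s')\big].$$
By the Markov chain tree theorem (Leighton & Rivest, 1986), $d_P^\pi(s)$ is proportional to the sum, over spanning trees directed toward $s$, of the product of their edge probabilities. Each tree has exactly one edge leaving each state other than $s$.

Multiply this tree sum by $\pi_s(a)r(s,a)$ and sum over $(s,a)$ to obtain $X(\pi)$. Define $Y(\pi)$ likewise with $1-r$. Then

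$$
J_P^\pi=\frac{X(\pi)}{X(\pi)+Y(\pi)}. \tag{4}
$$

Both $X$ and $Y$ have nonnegative coefficients and are homogeneous of degree one in each $\pi_s$. Hence $X(\pi)/X(\sigma)$ and $Y(\pi)/Y(\sigma)$ lie between $\prod_s\min_a\frac{\pi_s(a)}{\sigma_s(a)}$ and $\prod_s\max_a\frac{\pi_s(a)}{\sigma_s(a)}$. The ratio of these bounds is $e^{\operatorname{dist}(\pi,\sigma)}$, and $\operatorname{logit}J=\log(X/Y)$. ∎

For $v\in[0,1]^{\mathcal A}$, the same comparison applied to $\langle v,\cdot\rangle$ and $\langle1-v,\cdot\rangle$, followed by (1), gives

$$
\langle v,p-q\rangle\le h(p,q)/4. \tag{5}
$$

If all entries of $p$ and $q$ are at least $p_0$, then (5) and the mean value theorem give

$$
2\|p-q\|_1\le h(p,q)\le\|p-q\|_1/p_0. \tag{6}
$$

## B Closure Defect Proofs

**Proof of Lemma 4.1.** Partition $\mathcal S$ into one or two nonempty sets $U_i$. Nature will choose a distribution $\xi$ over the parts, and distributions $\alpha_s,\beta_s$ on $\mathcal A$ for each $s$. With entrywise division, define

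$$
T_i(\pi)=\prod_{s\in U_i}\frac{\langle\alpha_s,\pi_s/\sigma_s\rangle}{\langle\beta_s,\pi_s/\sigma_s\rangle},\qquad W=\sum_i\xi_iT_i(\pi).
$$

The function $\log T_i$ is 1-Lipschitz for $\operatorname{dist}_{U_i}$, and $\min_{\alpha,\beta}T_i(\pi)=e^{-\operatorname{dist}_{U_i}(\pi,\sigma)}$. Let $\overline W=\min_{\xi,\alpha,\beta}\max_{\pi\in\Pi}W$ and $\underline W=\max_{\pi\in\Pi}\min_{\xi,\alpha,\beta}W$. We claim that

$$
\Lambda\ge\log(\overline W/\underline W). \tag{7}
$$

Add passive states $o$ and $g_i$, and arrange $U_i$ as the interior of a path from $o$ to $g_i$. The reward is one at each $g_i$ and zero elsewhere. Put $b=(\overline W\underline W)^{-1/2}$ and $c=\frac12\min_{s,a}\sigma_s(a)$. For small $\nu>0$, use the following transitions, with all remaining probability on self-loops.

- From $o$, enter path $i$ with probability $\nu b\xi_i$.
- From $s\in U_i$ under action $a$, step toward $g_i$ with probability $c\alpha_s(a)/\sigma_s(a)$, and toward $o$ with probability $c\beta_s(a)/\sigma_s(a)$.
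- From $g_i$, step toward $o$ with probability $\nu$.

Each state's transitions are affine in that state's own parameters. The uncertainty set is therefore compact, convex and $s$-rectangular.

The graph is a tree, so detailed balance gives the stationary weights. They are $1$ at $o$, $b\xi_iT_i(\pi)$ at $g_i$, and $O(\nu)$ elsewhere, uniformly over both players' choices. The average reward is thus $bW/(1+bW)+O(\nu)$.

For fixed $\nu$, the probability of being at $o$ after $n+1$ steps is bounded below, uniformly over the starting state and both players' choices. By Doeblin's condition, $J$ converges uniformly to the average reward as $\gamma\to1$. Letting $\nu\to0$ afterwards gives

$$
\Gamma\ge\frac{b\overline W}{1+b\overline W}-\frac{b\underline W}{1+b\underline W}=\tanh\Big(\frac14\log\frac{\overline W}{\underline W}\Big),
$$

which proves (7).

(a) Let $\sigma$ agree with $\pi^i\in\Pi$ on $U_i$ for $i=1,2$. If a part is empty, there is nothing to prove. Otherwise, some $\xi_i$ is at least $1/2$ and $T_i(\pi^i)=1$, so $\overline W\ge1/2$. Every $\pi\in\Pi$ is at distance at least $\operatorname{dist}(\sigma,\Pi)/2$ from $\sigma$ on one part. Hence $\underline W\le e^{-\operatorname{dist}(\sigma,\Pi)/2}$. Apply (7).

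(b) Use one part, so that $\underline W=e^{-\operatorname{dist}(\sigma,\Pi)}$. Given nature's choice, take $w_s=(\alpha_s-\beta_s)/\sigma_s$, which satisfies $\langle w_s,\sigma_s\rangle=0$. The policy $\pi'$ in the hypothesis has $T_1(\pi')\ge1$. A nearest member of $\Pi$ then has $T_1\ge e^{-E}$. Thus $\overline W\ge e^{-E}$, and (7) applies. ∎

**Lemma B.1 (Simultaneous Maximization).** Let $v_s\in[0,1]^{\mathcal A}$, and let $\sigma$ maximize $\langle v,\sigma\rangle=\sum_s\langle v_s,\sigma_s\rangle$ over $\operatorname{conv}\Pi$. Then every $\pi\in\operatorname{conv}\Pi$ satisfies
$$\sum_s\langle v_s,\pi_s-\sigma_s\rangle_+\le\chi/4.$$

*Proof.* The left side is jointly convex in $(\pi,\sigma)$, and $\sigma$ is a convex combination of maximizers in $\Pi$. So assume $\pi,\sigma\in\Pi$. Let $z$ be the crossover taking the better of the two at each state. The left side equals $\langle v,z-\sigma\rangle$. Choose $z'\in\Pi$ within $\chi$ of $z$. Optimality of $\sigma$ and (5) give $\langle v,z-\sigma\rangle\le\langle v,z-z'\rangle\le\chi/4$. ∎

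**Lemma B.2 (Repair).** Let $p,q$ have entries at least $p_0$, and let $v$ have minimum $0$ and maximum $1$. Some positive distribution $p'$ satisfies $\langle v,p'\rangle=\langle v,q\rangle$ and $h(p,p')\le|\langle v,p-q\rangle|/p_0^2$.

*Proof.* Replacing $v$ by $1-v$ if necessary, assume $e=\langle v,p-q\rangle\ge0$. Choose $a$ with $v(a)=0$, and put $t=e/\langle v,q\rangle\le e/p_0$. Then $p'=(p+t\mathbf 1_a)/(1+t)$ has the required mean, and $h(p,p')=\log(1+t/p(a))\le e/p_0^2$. ∎

**Proof of Theorem 4.2.** The first inequality is Lemma 4.1(a). Put $E=\chi/(4p_0^2)$.

*The bound $\omega\le\Lambda+E$.* Fix $\sigma\in\operatorname{conv}\Pi$ and vectors $w_s$. Rescale each nonconstant $w_s$ by an increasing affine map to a vector $v_s$ with minimum $0$ and maximum $1$. Put $v_s=0$ when $w_s$ is constant.

Let $\pi^*\in\Pi$ maximize $\langle v,\cdot\rangle$. Lemma B.1 gives $\sum_s\langle v_s,\sigma_s-\pi_s^*\rangle_+\le\chi/4$. Apply Lemma B.2 to $\pi_s^*$ wherever the summand is positive. This yields $\pi'$ within $E$ of $\pi^*$, with $\langle w_s,\pi'_s-\sigma_s\rangle\ge0$ for all $s$. Lemma 4.1(b) gives the bound.

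*The bound $\Lambda\le\omega+E$.* Fix an instance and a small $\nu>0$. For $(\sigma,P)\in\operatorname{conv}\Pi\times\mathcal P$, write $Q_s=Q_P^\sigma(s,\cdot)$ and define

$$
v_s=\frac{Q_s-\min Q_s}{\max\{\max Q_s-\min Q_s,\ \nu\}}\in[0,1]^{\mathcal A}.
$$

Map $(\sigma,P)$ to the set of pairs $(\sigma',P')$ such that:

- $\sigma'$ maximizes $\langle v,\cdot\rangle$ over $\operatorname{conv}\Pi$;
- at every state, $P'_s$ minimizes $\sum_a\sigma_s(a)\langle P'(\cdot\mid s,a),V_P^\sigma\rangle$ over $\mathcal P_s$.

These are linear problems with coefficients continuous in $(\sigma,P)$. The map therefore has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $(\sigma,P)$. By (3), $P$ is a worst-case kernel for $\sigma$, so

$$
J_P^\sigma\le v^\circ:=\max_{\sigma'\in\operatorname{conv}\Pi}\min_{P'\in\mathcal P}J_{P'}^{\sigma'}.
$$

Take any $\pi\in\Pi$. Apply Lemma B.2 at the states where $\max Q_s-\min Q_s\ge\nu$ and $\langle v_s,\pi_s-\sigma_s\rangle>0$. By Lemma B.1, the resulting $\pi'$ is within $E$ of $\pi$. It satisfies $\langle Q_s,\pi'_s-\sigma_s\rangle\le\nu$ at every state, so (2) gives $J_P^{\pi'}\le v^\circ+\nu$.

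Lemma 3.2 now yields $\operatorname{logit}\overline v\le\operatorname{logit}(v^\circ+\nu)+E$. It also yields $\operatorname{logit}v^\circ\le\operatorname{logit}\underline v+\omega$. Let $\nu\to0$ and apply (1).

Finally, $p_0\le1/2$ gives $\omega+E\le(\chi+\omega)/(4p_0^2)$ and

$$
\chi+\omega\le\Big(3+\frac1{2p_0^2}\Big)(\Lambda+\log2)\le\frac2{p_0^2}(\Lambda+\log2).\qquad∎
$$

## C Distance to Tabular Classes

**Proof of Lemma 4.3.** Let $\Pi_s=\{\pi_s:\pi\in\Pi\}$ and $Z=\prod_s\Pi_s$. On $Z$, define $f_U(z)=\min_{\pi\in\Pi}\operatorname{dist}_U(z,\pi)$ and $f=f_{\mathcal S}$. Then

$$
0\le f-f_U-f_{U^c}\le\chi. \tag{8}
$$

For the upper bound, cross the minimizers for $U$ and $U^c$ and move to a nearest member of $\Pi$. Since $f_{\{s\}}=0$ on $Z$, (8) shows that changing one coordinate changes $f$ by at most $\chi$.

*Step 1: marginals nearly determine the mean of $f$.* For a probability measure $\mu$ on $Z$, let $\Phi\mu$ be the law of the crossover of two independent samples along a uniformly random set $U$. By (8), both $\mathbb E_\mu f$ and $\mathbb E_{\Phi\mu}f$ lie in $[a,a+\chi]$, where $a=\mathbb E_U\mathbb E_\mu(f_U+f_{U^c})$. They therefore differ by at most $\chi$.

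A sample of $\Phi^t\mu$ is obtained from $2^t$ independent samples of $\mu$. Each coordinate independently selects one of them uniformly and copies from it. Now resample independently every coordinate whose selection agrees with that of an earlier coordinate. The result has law $\mu^\otimes$, the product of the marginals of $\mu$. The expected number of resampled coordinates is at most $\binom n22^{-t}$, which is at most one for $t=\ell_n-1$. Hence

$$
|\mathbb E_\mu f-\mathbb E_{\mu^\otimes}f|\le\chi\ell_n. \tag{9}
$$

*Step 2: $f$ is nearly separable.* Consider the subspace of functions $g(z)=\sum_sg_s(z_s)$ with each $g_s$ continuous. By the Hahn–Banach and Riesz theorems, the uniform distance from $f$ to this subspace is the supremum of $\int f\,d\lambda$ over signed measures $\lambda$ of norm at most one that annihilate it.

Each such measure has the form $c(\mu-\mu')$, where $0\le c\le1/2$ and $\mu,\mu'$ are probability measures with equal marginals. By (9), the supremum is at most $\chi\ell_n$. So some separable $g$ has $|f-g|\le E$ on $Z$.

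*Step 3: extracting a product.* Define the compact sets

$$
C_s=\{y\in\Pi_s:\ g_s(y)\le g_s(y')+\tfrac12h(y,y')\ \text{ for all }y'\in\Pi_s\}.
$$

Let $y\in\prod_sC_s$, and let $\pi\in\Pi$ be nearest to $y$. Since $f(\pi)=0$,
$$f(y)-E\le g(y)\le g(\pi)+\tfrac12f(y)\le E+\tfrac12f(y).$$
Thus $f(y)\le4E$.

Conversely, given $\pi\in\Pi$, let $y_s$ minimize $g_s(\cdot)+\frac12h(\cdot,\pi_s)$ over $\Pi_s$. The triangle inequality gives $y_s\in C_s$. Moreover, $\frac12\operatorname{dist}(y,\pi)\le g(\pi)-g(y)\le2E$. ∎

**Proof of Theorem 4.4.**

*Upper bound.* A tabular class has $\chi=\omega=0$, and hence no gap by Theorem 4.2. By Lemma 3.2, replacing $\Pi$ with a class at Hausdorff distance $x$ changes each of $\operatorname{logit}\overline v$ and $\operatorname{logit}\underline v$ by at most $x$. Apply (1).

*Lower bound.* Take $C_s$ from Lemma 4.3, and put $B=\prod_s\operatorname{conv}C_s$. For $\sigma\in B$ and any $w_s$, some $\pi'_s\in C_s$ has $\langle w_s,\pi'_s-\sigma_s\rangle\ge0$. Lemma 4.1(b) gives $\operatorname{dist}(\sigma,\Pi)\le\Lambda+4E$. Also, every member of $\Pi$ is within $4E$ of $B$. Letting $E\downarrow\chi\ell_n$ and using Lemma 4.1(a),
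$$\operatorname{Tab}(\Pi)\le\Lambda+4\chi\ell_n\le9\ell_n(\Lambda+\log2).$$

*Two actions.* Identify policies with their logit vectors. Let $z^+,z^-\in\Pi$ maximize and minimize $\sum_sz_s$, and let $B$ be the box they span. For $z\in\Pi$, the coordinatewise maximum of $z$ and $z^+$ is a crossover, so $\sum_s(z_s-z_s^+)_+\le\chi$. Similarly, $\sum_s(z_s^--z_s)_+\le\chi$. Hence $z$ is within $2\chi$ of $B$.

The vertices of $B$ are crossovers, so Lemma 4.1(b) places all of $B$ within $\Lambda+\chi$ of $\Pi$. Both bounds are at most $4(\Lambda+\log2)$.

*The three-action example.* In the zero-sum plane of $\mathbb R^3$, take $k$ equally spaced unit vectors $e_j$, indexed modulo $k$. For a distribution $\mu$ on these indices, define

$$
R_j(\mu)=\Big(1+\frac tn\log\mu_j\Big)_+,\qquad
C_\mu=\operatorname{conv}\{0,R_1(\mu)e_1,\dots,R_k(\mu)e_k\},\qquad
K=\operatorname{conv}\bigcup_\mu C_\mu^{\,n}.
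$$

With $\log0=-\infty$, each $R_j$ is continuous, so $K$ is compact. Identify a word $x=(x_s)$ with the policy $\pi_s=\frac13\mathbf 1+\frac16x_s$, and let $\Pi$ correspond to $K$. Then $p_0\ge1/6$. Writing $\|x\|=\sum_s\|x_s\|_2$, (6) gives

$$
\tfrac13\|x-x'\|\le\operatorname{dist}(x,x')\le\sqrt3\,\|x-x'\|
$$

whenever all coordinates lie in the unit disc.

If $\bar\mu=(\mu+\mu')/2$, then $R_j(\bar\mu)\ge\max\{R_j(\mu),R_j(\mu')\}-\frac tn\log2$. So every crossover of points of $C_\mu^n$ and $C_{\mu'}^n$ is within norm distance $t\log2$ of $C_{\bar\mu}^n$. A crossover of two points of $K$ is a convex combination of such crossovers. Thus $\chi\le\sqrt3\,t\log2$. Since $\omega=0$, Theorem 4.2 gives $\Lambda\le9\chi\le11t$.

Number the states $1,\dots,n$. Define the balanced words $y^{(i)}$ by $y_s^{(i)}=e_{s+i}$, for $i$ modulo $k$. For any $\mu$, at least half of the indices $j$ have $\mu_j\le2/k$. For each such $j$ and each $x\in C_\mu$,

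$$
\langle e_j,x\rangle\le\max\{R_j(\mu),\cos(2\pi/k)\}\le1-\frac tn\log\frac k2,
$$

where we used $1-\cos(2\pi/k)\ge8/k^2=8k/n$. Summing over states gives $\langle y^{(i)},y^{(i)}-x\rangle\ge\frac t2\log\frac k2$ for $x\in C_\mu^n$, and hence for $x\in K$. Therefore

$$
\operatorname{dist}(y^{(i)},\Pi)\ge\frac t6\log\frac k2\qquad\text{for every }i. \tag{10}
$$

Each constant word $(e_j,\dots,e_j)$ lies in $K$, by taking $\mu_j=1$. Suppose a product class $B$ is within Hausdorff distance $D$ of $\Pi$. Choose $b^j\in B$ within $D$ of the $j$th constant word. The spliced policies $(b_s^{s+i})_s$ lie in $B$, and their distances to the respective $y^{(i)}$ sum to at most $kD$. So some $y^{(i)}$ is within $D$ of $B$, and within $2D$ of $\Pi$. By (10), $D\ge\frac t{12}\log\frac k2$. ∎

**Proof of Corollary 4.5.** At each of the $n'$ states, choose actions $a_s,b_s$ attaining the Hilbert distance between the two given policies. Put $\lambda_s(\pi)=\log(\pi_s(a_s)/\pi_s(b_s))$. On the class, $\lambda_s$ is affine in $\theta$.

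The polytope $\{w\in[-1,1]^{n'}:\sum_sw_s\nabla_\theta\lambda_s=0\}$ has a vertex $w$ with at least $n'-d$ coordinates equal to $\pm1$. The function $\sum_sw_s\lambda_s$ is constant on $\Pi$ and 1-Lipschitz for $\operatorname{dist}$. Over crossovers of the two policies, it varies by at least $\kappa(n'-d)$. Hence $\chi\ge\kappa(n'-d)/2$. Theorem 4.2 bounds $\Lambda$, and $1-\Gamma\le2e^{-\Lambda/2}$ bounds $\Gamma$.

For tightness, use two actions, $\Theta=[0,\kappa]^d$, and logit $\theta_{\min\{s,d\}}$ at state $s$. Fixing the last $n-d$ logits at $\kappa/2$ gives a tabular class within distance $\kappa(n-d)/2$. Apply Theorem 4.4. ∎

## D Best-Response Lower Bounds

**Proof of Theorem 5.1.**

*A statistic of the policy.* Let $\pi^0,\pi^m$ attain $\eta$. Define

$$
A_s=\{a:\pi_s^m(a)>\pi_s^0(a)\},\qquad y(\pi)=\frac1n\sum_s\pi_s(A_s),\qquad y_i=y(\pi^0)+10i\zeta.
$$

Then $y(\pi^m)=y_m$. By connectedness, there are $\pi^i\in\Pi$ with $y(\pi^i)=y_i$ for all $0\le i\le m$. Say that $\pi$ has *type* $i$ if $|y(\pi)-y_i|\le4\zeta$. A policy has at most one type.

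*Groups of states.* Draw $M=mL^2$ disjoint groups uniformly at random, each of size $b=\lfloor n/M\rfloor>2\zeta^{-2}\log(2MN)$. Fix a group and a policy $\pi$ in the net. By Hoeffding's inequality for sampling without replacement, the group average of $\pi_s(A_s)$ differs from $y(\pi)$ by more than $\zeta/2$ with probability at most $2e^{-b\zeta^2/2}<1/(MN)$. A union bound and the net property give a choice of groups with

$$
\Big|\frac1b\sum_{s\in G}\pi_s(A_s)-y(\pi)\Big|\le\zeta\qquad\text{for every group }G\text{ and every }\pi\in\Pi. \tag{11}
$$

Assign distinct groups $G_{i,t,c}$ to the triples with $1\le i\le m$ and $0\le c\le t<L$.

*The instance.* Add a passive hub $o$ and passive absorbing states $g,g_0$. The reward is $1$ at $g$, a value $r_0$ at $g_0$, and zero elsewhere. Nature's only choice is a distribution $\xi$ on $\{1,\dots,m\}$. A *round* takes $L+1$ steps:

1. From $o$, draw $i\sim\xi$ and move to a uniform state of $G_{i,0,0}$.
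2. At $s\in G_{i,t,c}$ under action $a$, put $c'=c+\mathbf 1\{a\in A_s\}$. If $t+1<L$, move to a uniform state of $G_{i,t+1,c'}$.
3. If $t+1=L$, put $\hat y=c'/L$. Move to $g$ if $|\hat y-y_i|\le2\zeta$, to $g_0$ if $|\hat y-y_0|\le2\zeta$, and to $o$ otherwise.

Unused states lead to $o$. Let $\rho$ put mass $1-1/H$ on $o$ and spread the rest uniformly over all states. Returns differ by at most $1/H$ from those obtained by starting at $o$, which we now analyze.

*Estimation errors.* Call a round *inaccurate* if $|\hat y-y(\pi)|>2\zeta$. By (11), each increment of the counter has conditional mean within $\zeta$ of $y(\pi)$. By the Azuma–Hoeffding inequality, a round is inaccurate with conditional probability at most $2e^{-2L\zeta^2}\le H^{-2}$. If $F$ is the time at which the first inaccurate round ends, then
$$\mathbb E\gamma^F\le H^{-2}\sum_{j\ge1}\gamma^j\le1/H.$$

Before time $F$, the chain can reach $g_0$ only if $\pi$ has type $0$. It can reach $g$ only if $\pi$ has a type $i\ge1$ with $\xi_i>0$. The normalized reward from time $F$ onward is at most $\gamma^F$. Therefore

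$$
J_\xi^\pi\le\frac2H+
\begin{cases}
r_0&\text{if $\pi$ has type }0,\\
1&\text{if $\pi$ has type $i\ge1$ and }\xi_i>0,\\
0&\text{otherwise.}
\end{cases}\tag{12}
$$

For lower bounds, given $\xi$, choose $i$ with $\xi_i\ge1/m$ and play $\pi^i$. Draw the indices of all rounds in advance, and let $T$ be the scheduled end of the first round with index $i$. Then $\mathbb ET\le m(L+1)$. Unless $F\le T$, the chain is at $g$ at time $T$. Since $\gamma^T\ge1-T/H$,

$$
J_\xi^{\pi^i}\ge\mathbb E\gamma^T-\mathbb E\gamma^F-1/H\ge1-\epsilon. \tag{13}
$$

The same argument with $T=L+1$ gives $J_\xi^{\pi^0}\ge r_0(1-\epsilon)$ for every $\xi$.

*Part (a).* Take $r_0=0$. By (13), $\overline v\ge1-\epsilon$. Against any policy, nature can concentrate $\xi$ on an index different from its type. By (12), $\underline v\le2/H\le\epsilon$.

*Part (b).* Take $r_0=1-3\epsilon$. The policy $\pi^0$ shows that $\underline v\ge1-4\epsilon$. By (13), an $\epsilon$-best response earns at least $1-2\epsilon>r_0+2/H$ under some kernel. By (12), it has a type $i\ge1$. It therefore earns at most $2/H$ at each of the other $m-1$ vertices of the simplex. Its average return over the $m$ vertices is at most $1/m+2/H$, and this bound passes to mixtures. ∎

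**Proof of Lemma 5.2.** The score bound gives $\|\pi_{\theta,s}-\pi_{\theta',s}\|_1\le G_1\|\theta-\theta'\|$. Connectedness follows. A $\zeta/(2G_1)$-net of $\Theta$, with the usual volume bound, gives the estimate on $N$.

Choose $\theta$ and a unit vector $u$ with $\theta+tu\in\Theta$ for $0\le t\le D_\Theta$. Put $g_s(a)=u^\top\nabla\log\pi_\theta(a\mid s)$. Since $|g_s(a)|\le G_1$, non-degeneracy gives
$$\frac1n\sum_{s,a}\pi_\theta(a\mid s)|g_s(a)|\ge\frac{\mu_F}{G_1}.$$
The derivative of $t\mapsto\pi_{\theta+tu,s}$ is $(G_1^2+G_2)$-Lipschitz in $\ell_1$. Hence
$$2\eta\ge\frac{t\mu_F}{G_1}-\frac{t^2(G_1^2+G_2)}2.$$
Take $t$ to be the minimum in the statement. ∎

**Proof of Proposition 5.3.** The first reward does not depend on the kernel. So $J_P^\pi-J_{P'}^\pi\le\gamma$ for all $\pi,P,P'$, which proves the first claim.

When only one state is uncertain, $X$ and $Y$ in (4) are affine in $P$. The sets $\{P\in\mathcal P:J_P^\pi\le v\}$ are therefore compact and convex. As $\pi$ ranges over exact best responses, their intersection is empty because $v<\overline v$. By Helly's theorem, some $m$ of them, allowing repetition, have empty intersection. Under every kernel, one of the corresponding policies earns more than $v$. Their uniform mixture earns at least $v/m$. ∎

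**Proof of Proposition 5.4.** Suppose a minimizing kernel $P^*$ has a unique regularized best response $\pi^*$. By Danskin's theorem, the regularized return of $\pi^*$ has nonnegative derivative at $P^*$ in every feasible direction.

Rectangularity allows us to vary one state at a time, and every state has positive occupancy. Thus every statewise term in (3), written with regularized values, is nonnegative. So $P^*$ is worst-case for $\pi^*$, and the regularized problem has a saddle point. This implies $\overline v-\underline v\le\tau\log|\mathcal A|<1/2$, contradicting $\overline v-\underline v\ge1-2\epsilon\ge1/2$. ∎

## E Limitations and Future Work

The lower bounds hold for each class but are worst-case over instances. They do not exclude a small gap when the class is suited to a particular environment. Theorem 5.1 restricts the form of an algorithm's output, and is not a sample complexity bound for methods that optimize the max–min objective directly.

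Because of the additive $\log2$, our characterization does not identify exactly which non-product classes have zero gap. We also do not know the best dependence on $p_0$ in Theorem 4.2, or whether the factor $\log H$ in Theorem 5.1 is necessary.
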